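\documentclass[10pt]{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\Qo}{Q^{\circ}_n}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{DIFFUSION COVARIATION UNDER STOCHASTIC VOLATILITY AND DEPENDENT
L\'EVY JUMPS: A PRODUCT LAW FOR THE OPTIMAL SPEED AND THE LIMITS OF ADAPTATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two prices driven by correlated diffusions and by L\'evy jumps with
activity indices $\alpha_1\le\alpha_2<2$ and an arbitrary L\'evy copula,
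observed synchronously and without noise at step $h$. We find, up to
logarithms, the minimax speed for estimating the diffusion covariation when
the coefficients are bounded and the spot covariance is H\"older of order
$H\in[0,1/2]$, where $H=0$ means no smoothness. Boundary cases aside, the
speed $\sqrt h$ is attainable if and only if $\alpha_1<1$ and
$\alpha_1\alpha_2<1+2H$. The lower bound holds even when the law of each
single price is known.

For given $H$, one estimator that does not use the indices reaches the optimal
speed up to logarithms. In the region above it is asymptotically equivalent to
the realized covariance of the unobserved diffusion parts. One can also adapt
to $H$ when the indices are known, but one cannot adapt to both: we exhibit two
classes, each allowing the speed $\sqrt h$, and compute the slower exponent of
their union.
\end{abstract}

\section{Introduction}

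Let two log-prices follow
$$
dX^{(q)}_t=a^{(q)}_tdt+\sigma^{(q)}_tdW^{(q)}_t+dK^{(q)}_t+dJ^{(q)}_t,
\qquad q=1,2,\quad t\in[0,1],
$$
where the Wiener processes have instantaneous correlation $\rho_t$, the process
$K$ has finitely many jumps, and $J$ is a bivariate L\'evy process of small
jumps, whose components have activity indices $\alpha_1\le\alpha_2$. From
observations at step $h=1/n$ we want to separate the diffusion covariation
$Q=\int_0^1\rho_t\sigma^{(1)}_t\sigma^{(2)}_tdt$ from the sum of the co-jumps.
The two quantities describe different kinds of portfolio risk.

Gobbi and Mancini \cite{GM} considered this model with c\`adl\`ag coefficients.
They estimated $Q$ by the threshold method of \cite{M09} (see also \cite{MG}),
and asked how the speed of convergence depends on the two indices and on the
dependence between the jumps, and in particular when it equals $\sqrt h$.
Mancini \cite{M17} computed the speed of the threshold estimator for stable
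margins and for mixtures of the independence and complete dependence copulas.
Here we answer the question for the best possible estimator and an unrestricted
copula.

Suppose that the coefficients are bounded and that the spot covariance is
H\"older of order $H\in[0,1/2]$. The case $H=0$ corresponds to the setting of
\cite{GM}. We prove that, up to logarithms, the minimax speed is
$\sqrt h+h^\tau$, where
\begin{equation}\label{tau}
\tau=\tau(\alpha_1,\alpha_2,H)=
\begin{cases}
\displaystyle\min\Big\{1-\frac{\alpha_1}2,\
\frac12+\frac{1+2H-\alpha_1\alpha_2}{2(1+\alpha_2)}\Big\},&\alpha_1\le1,\\[3mm]
\displaystyle(\alpha_1+\alpha_2-\alpha_1\alpha_2)\,
\min\Big\{\frac1{2\alpha_1},\ \frac{1+H}{\alpha_1+\alpha_2}\Big\},&\alpha_1>1.
\end{cases}
\end{equation}
Note that
\begin{equation}\label{region}
\tau>\tfrac12\quad\Longleftrightarrow\quad
\alpha_1<1\ \text{ and }\ \alpha_1\alpha_2<1+2H .
\end{equation}
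Thus, with no smoothness of the volatility, what matters is whether the
\emph{product} of the indices is below one. The pair $(0.5,1.9)$ allows the
speed $\sqrt h$ for every bounded volatility. The pair $(0.9,1.8)$ allows it
for $H>0.31$ and not for $H<0.31$. Our results are the following.

\begin{enumerate}
\item Theorem \ref{minimax} gives the upper and lower bounds. The lower bound
holds even if each $X^{(q)}$ is known to be a standard Brownian motion plus a
given truncated stable process. When $\tau<1/2$, every estimator also misses
the speed $\sqrt h$ at some fixed process with continuous coefficients
(Corollary \ref{fixed}).
\item Theorem \ref{adapt} gives an estimator that uses $H$ but not the indices,
nor which asset is the more active. It has the optimal speed up to logarithms.
In the region (\ref{region}), for c\`adl\`ag volatility, it satisfies a
feasible central limit theorem with the variance of the model without jumps.
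\item Theorem \ref{noadapt} shows that not knowing both $\alpha_1$ and $H$
costs a power of $n$, and finds that power for a union of two classes.
\end{enumerate}
The logarithms disappear in the region (\ref{region}), and also when
$\alpha_1>1$ and $\alpha_2>(1+2H)\alpha_1$. Elsewhere, including the boundary
$\tau=1/2$, we do not determine them.

The closest optimality results are those of Jacod and Rei{\ss} \cite{JR} and
Papagiannouli \cite{P}. By \cite{JR}, the minimax exponent for the integrated
variance of one asset is $\frac12\wedge(1-\frac\alpha2)$, whether the
volatility is constant or merely bounded. Formula (\ref{tau}) agrees with this
when $\alpha_1=\alpha_2$, and shows that for unequal indices the regularity of
the volatility can change the exponent. The paper \cite{P} treats bivariate
L\'evy processes, hence constant volatility, in terms of a single co-jump
index, which it relates to the harmonic mean of $\alpha_1$ and $\alpha_2$. For
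one asset with stable-like jumps, the speed $\sqrt h$ can be restored by
removing the bias \cite{JT,BFH}. Our lower bound shows that stable margins are
not enough to do the same for the covariation.

Formula (\ref{tau}) balances two errors. A high threshold for the more active
asset lets small co-jumps into the estimate. A low threshold removes many
intervals, whose covariance must then be inferred from their neighbours. No
estimator avoids both errors, because small co-jumps can produce the same data
as short bursts of correlation following the jumps of one asset.

Several tools come from earlier work. Matching characteristic functions at low
frequencies is the method of \cite{JR}. Liu \cite{Liu} obtains univariate lower
bounds by letting the jump compensator react to the price within a sampling
interval; in our construction the jumps remain L\'evy and the correlation
reacts to them. Winsorized increments and thresholds based on order statistics
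are used for realized volatility in \cite{IY}. Our selection rule is Lepskii's
method \cite{Le}, in the form given in \cite{GN}.

Section 2 sets out the model. Section 3 defines the estimator and bounds its
error for fixed thresholds. Section 4 contains the main theorems. Two auxiliary
facts are in the Appendix.

\section{The framework}

Fix $A\ge4$, $\alpha_1,\alpha_2\in\,]0,2[$ and $H\in[0,1/2]$. On a filtered
probability space let $X=D+K+J$ be a bivariate process, whose three parts start
at zero and satisfy the following assumptions.

\begin{description}
\item[A1.] $D_t=\int_0^ta_sds+\int_0^t\sigma_sdW_s$, where $W$ is a
multidimensional Wiener process and $a,\sigma$ are progressively measurable.
With $c=\sigma\sigma^\top$ and the operator norm, $|a_t|\le A$ and
$\|c_t\|\le A$.

\item[A2.] $c=c'+c''$, where for $s<t$
$$\|c'_t-c'_s\|\le A(t-s)^H,\qquad
E\big[\|c''_t-c''_s\|^2\,\big|\,\mathcal F_s\big]\le A(t-s).$$

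\item[A3.] $K$ is adapted, c\`adl\`ag and piecewise constant, and its number
$N$ of jumps satisfies $E[N]\le A$.

\item[A4.] $J$ is a pure jump L\'evy process relative to the filtration. Its
L\'evy measure $\nu$ is carried by $[-1,1]^2$ and
$$\nu(|x_q|>x)\le Ax^{-\alpha_q},\qquad x>0,\quad q=1,2.$$
$J^{(q)}$ is the sum of its jumps if $\alpha_q<1$, and their compensated sum if
$\alpha_q\ge1$.
\end{description}

We call $\cS=\cS(\alpha_1,\alpha_2,H)$ the class of these processes, and label
the assets so that $\alpha_1\le\alpha_2$.

\begin{Remark}
For $H=0$, {\bf A2} follows from {\bf A1}. The tail bound in {\bf A4} is
equivalent, up to the constant, to assumption A5.1 of \cite{GM}. So
$\cS(\alpha_1,\alpha_2,0)$ contains the models of \cite{GM} once their
coefficients are localized and $A$ is large. The term $c''$ allows, for every
$H$, an It\^o semimartingale volatility with bounded characteristics, which may
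jump together with the prices. Leverage and the L\'evy copula are unrestricted.
\end{Remark}

\noindent{\bf Notation.} Let $t_j=jh$, $\Delta_jX=X_{t_j}-X_{t_{j-1}}$ and
$E_j=E[\,\cdot\,|\mathcal F_{t_j}]$. An estimator is a measurable function of
$\Delta_1X,\dots,\Delta_nX$. We set
$$
Q_t=\int_0^tc^{12}_sds,\qquad Q=Q_1,\qquad
\Qo=\sum_{j=1}^n\Delta_jD^{(1)}\Delta_jD^{(2)},
$$
$$
L=\log n,\qquad u=\sqrt h\,L,\qquad\kappa=\alpha_1+\alpha_2-\alpha_1\alpha_2>0 .
$$
Throughout, $n$ is large, and $C$ denotes a constant that depends neither on
$n$ nor on $X\in\cS$. The symbols $O_P$ and $o_P$ are uniform over $\cS$, and
``w.h.p.''\ means with probability tending to one uniformly over $\cS$. Define
\begin{equation}\label{beta}
\beta=1\wedge\frac{1+2H+\alpha_1}{1+\alpha_2}\quad\text{if }\alpha_1\le1,\qquad
\beta=1\wedge\frac{2(1+H)\alpha_1}{\alpha_1+\alpha_2}\quad\text{if }\alpha_1>1 .
\end{equation}
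In the two cases $\tau=(1-\alpha_1+\beta)/2$ and
$\tau=\beta\kappa/(2\alpha_1)$ respectively. Direct computation gives
\begin{equation}\label{rel}
\frac{\alpha_1}{\alpha_2}\le\beta\le1,\qquad\tau\le1-\frac{\alpha_1}2,\qquad
\tau\le1+H-\frac{\alpha_2\beta}2,
\end{equation}
and the last inequality is an equality when $\beta<1$.

\section{Preliminary results}

Fix a smooth odd function $g$ with $g(x)=x$ on $[-1,1]$, $0\le g'\le1$, and
$g'=0$ outside $[-2,2]$. Put $g_z(x)=zg(x/z)$, so that $|g_z|\le2z$. For
thresholds $z_1,z_2$ let
$$
Y_j=g_{z_1}(\Delta_jX^{(1)})\,g_{z_2}(\Delta_jX^{(2)}),\qquad
e_j=1-g'_{z_1}(\Delta_jX^{(1)})\,g'_{z_2}(\Delta_jX^{(2)})\in[0,1],
$$
and define
\begin{equation}\label{est}
\hQ(z_1,z_2)=\sum_{j=1}^n\Lambda_jY_j,\qquad
\Lambda_1=1,\quad\Lambda_{j+1}=1+e_j\Lambda_j .
\end{equation}
Gaussian integration by parts suggests that $Y_j$ misses the fraction $e_j$ of
$\Delta_jQ$. The weights pass the missing fraction on to the next interval.

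In this section $(z_1,z_2)=(u,v)$, with
$u\le v\le\bar v:=2u^{\alpha_1/\alpha_2}$. We set
$$
b(v)=\begin{cases}L\,v\,u^{1-\alpha_1},&\alpha_1\le1,\\
v^{\kappa/\alpha_1},&\alpha_1>1,\end{cases}\qquad
p(v)=P\big(|J^{(2)}_h|>v/2\big),\qquad\bar p=p(v)+hu^{-\alpha_1}.
$$
The power $\kappa/\alpha_1$ is the one found in \cite[Theorem 4.4]{GM} for the
mean of the small co-increments under complete dependence. Since
$u\ge(v/2)^{\alpha_2/\alpha_1}$, in both cases
\begin{equation}\label{bdom}
hu^{-\alpha_1}\le vu^{1-\alpha_1}\le Cb(v).
\end{equation}
By {\bf A1} and the exponential martingale inequality, an increment $G$ of
$D^{(q)}$ over a time at most $h$ satisfies, conditionally on the past,
\begin{equation}\label{gauss}
E|G|^8\le Ch^4,\qquad P(|G|>u/8)\le Ch^{10}.
\end{equation}

\begin{Lemma}\label{basic}
Let $s\le h$ and $u\le z\le1$. Let $J'$ have the law of $J^{(q)}_s$, and let
$G$, which may depend on $J'$, satisfy (\ref{gauss}). Then
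$$
P(|J'|>z/8)\le Chz^{-\alpha_q},\qquad E|g_z(G+J')-G|^2\le Chz^{2-\alpha_q}.
$$
\end{Lemma}

\begin{proof}
A jump larger than $z$ occurs with probability at most $Ahz^{-\alpha_q}$.
Otherwise $J^{(q)}_s$ equals the compensated sum of the smaller jumps, of
variance at most $Chz^{2-\alpha_q}$, plus a constant bounded by
$ChLz^{1-\alpha_q}$. As $hL^2z^{-\alpha_q}\to0$, we get
$E(|J'|\wedge z)^2\le Chz^{2-\alpha_q}$, and the first bound follows. On
$\{|G|\le u\}$ we have $g_z(G)=G$, so $|g_z(G+J')-G|\le|J'|\wedge4z$. The
complement contributes $O(h^5)$ by (\ref{gauss}).
\end{proof}

In particular $p(v)\le Chv^{-\alpha_2}$. We fix
$\ep=\alpha_1(2-\alpha_2)/(5\alpha_2)<2/5$, for which
\begin{equation}\label{eps}
\bar p+L^2u^{2-\alpha_1}+L^2v^{2-\alpha_2}\le Ch^{2\ep},\qquad
L^4\bar v\le Ch^\ep .
\end{equation}
The next lemma is the main estimate. Its proof removes the jump generator of
the more active asset exactly, by means of a backward equation.

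\begin{Lemma}\label{one}
Let $X\in\cS$ with $K=0$, and put
$\zeta_j=Y_j+e_j\Delta_jQ-\Delta_jD^{(1)}\Delta_jD^{(2)}$. Then
$$
E_{j-1}e_j\le C\bar p,\qquad E_{j-1}\zeta_j^2\le Ch^{2+2\ep},\qquad
|E_{j-1}\zeta_j|\le Ch\big(b(v)+h^Hp(v)+h^{1/2+\ep}\big).
$$
\end{Lemma}

\begin{proof}
By shifting time we take $j=1$ and condition on $\mathcal F_0$. Write $f=g_u$.
We have $e_1=0$ unless $|X^{(1)}_h|>u$ or $|X^{(2)}_h|>v$, which gives the
first bound. The second follows from
$$
|Y_1-D^{(1)}_hD^{(2)}_h|\le2u\,|g_v(X^{(2)}_h)-D^{(2)}_h|
+|D^{(2)}_h|\,|f(X^{(1)}_h)-D^{(1)}_h|,
$$
since (\ref{gauss}), Lemma \ref{basic} and (\ref{eps}) then give
\begin{equation}\label{Y}
E|Y_1-D^{(1)}_hD^{(2)}_h|^2\le Cu^2h(v^{2-\alpha_2}+u^{2-\alpha_1})\le Ch^{2+2\ep}.
\end{equation}

For the third bound, let
$$\cJ_q\psi(y)=\int\big[\psi(y+x_q)-\psi(y)
-1_{\{\alpha_q\ge1\}}x_q\psi'(y)\big]\nu(dx).$$
On an auxiliary space, with expectation $\bar E$, take a copy $\bar J$ of
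$J^{(2)}$ and an independent Brownian motion $\bar D$ with variance $c^{22}_0$.
Put
$$\phi(s,y)=\bar E\,g_v(y+\bar D_{h-s}+\bar J_{h-s}).$$
Primes denote derivatives in $y$. Both $\phi$ and $\phi'$ are smooth with
bounded derivatives and solve
$\partial_s\psi+\frac12c^{22}_0\psi''+\cJ_2\psi=0$. Also $|\phi|\le2v$ and
$0\le\phi'\le1$. Below, $f$ and its derivatives are evaluated at $X^{(1)}_s$,
and $\phi$ and its derivatives at $(s,X^{(2)}_s)$.

The variable $J^{(2)}_s+\bar J_{h-s}$ has the law of $J^{(2)}_h$, the variable
$D^{(2)}_s+\bar D_{h-s}$ satisfies (\ref{gauss}), and $\bar D$ is centred.
Hence Jensen's inequality and Lemma \ref{basic} give, for $i=1,2$,
\begin{equation}\label{phi}
E\big[(1-\phi')^i+|v\phi''|^i+|v^2\phi'''|^i\big]\le C\bar p,\qquad
E|\phi-D^{(2)}_s|^2\le Chv^{2-\alpha_2}.
\end{equation}
Consider $\Phi_s=f\phi+Q_s(1-\phi')-D^{(1)}_sD^{(2)}_s$. Then $\Phi_0=0$ and,
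by (\ref{bdom}),
$$E|\zeta_1-\Phi_h|\le Ch\,P(|X^{(1)}_h|>u)\le Chb(v).$$
By It\^o's formula and the two backward equations,
$E\Phi_h=\int_0^hE[I_1+I_2+I_3+I_4]\,ds$, where
\begin{align*}
I_1&=\int\big[f(X^{(1)}_s+x_1)-f\big]\big[\phi(s,X^{(2)}_s+x_2)-\phi\big]\nu(dx),\\
I_2&=\phi\,\big(\cJ_1f+\tfrac12c^{11}_sf''\big)+c^{12}_s(f'-1)\phi',\\
I_3&=\tfrac12(c^{22}_s-c^{22}_0)(f\phi''-Q_s\phi'''),\\
I_4&=a^{(1)}_s(f'\phi-D^{(2)}_s)+a^{(2)}_s(f\phi'-D^{(1)}_s-Q_s\phi'').
\end{align*}

Whatever the copula, a joint tail is at most the smaller marginal tail. So
$$
|I_1|\le\int(|x_1|\wedge4u)(|x_2|\wedge4v)\,\nu(dx)
\le A\int_0^{4v}\!\!\int_0^{4u}(x^{-\alpha_1}\wedge y^{-\alpha_2})\,dx\,dy\le Cb(v),
$$
because the inner integral is at most $Cu^{1-\alpha_1}$, $C\log(e/y)$ or
$Cy^{\alpha_2/\alpha_1-\alpha_2}$, according as $\alpha_1<1$, $\alpha_1=1$ or
$\alpha_1>1$.

The integrand of $\cJ_1f$ is bounded by $|x_1|\wedge4u$ if $\alpha_1<1$, and by
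$C(|x_1|\wedge x_1^2/u)$ otherwise. Thus $|\cJ_1f|\le Cu^{1-\alpha_1}$, with an
extra factor $L$ when $\alpha_1=1$. Moreover
$E[u|f''|+1-f']\le Chu^{-\alpha_1}$. By (\ref{bdom}), $E|I_2|\le Cb(v)$.

Since $|f|\le2v$ and $|Q_s|\le Av^2$, (\ref{phi}) gives
$E|f\phi''-Q_s\phi'''|^i\le C\bar p$ for $i=1,2$. By {\bf A2} and the
Cauchy--Schwarz inequality,
$$E|I_3|\le C\big(h^H\bar p+\sqrt{h\bar p}\,\big)
\le C\big(b(v)+h^Hp(v)+h^{1/2+\ep}\big).$$

Finally,
$$|I_4|\le A\big(|\phi-D^{(2)}_s|+|D^{(2)}_s|(1-f')+|f-D^{(1)}_s|
+|D^{(1)}_s|(1-\phi')+|Q_s\phi''|\big).$$
Each term has mean at most $Ch^{1/2+\ep}$, by Lemma \ref{basic}, (\ref{phi}),
(\ref{eps}) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{Proposition}\label{prop}
For $X\in\cS$ we have $E|\Qo-Q|\le C\sqrt h$. Moreover there is an event
$\Omega_n$, holding w.h.p., such that for all $v\in[u,\bar v]$
$$
E\big[\,|\hQ(u,v)-\Qo|\,1_{\Omega_n}\big]\le C\big(b(v)+h^Hp(v)+h^{1/2+\ep}\big).
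$$
\end{Proposition}

\begin{proof}
Let $U_j=\Delta_jD^{(1)}\Delta_jD^{(2)}-\Delta_jQ$. It\^o's formula gives
$|E_{j-1}U_j|\le Ch^{3/2}$ and $E_{j-1}U_j^2\le Ch^2$, whence the first claim.

Suppose first that $K=0$. The weight $\Lambda_j$ is
$\mathcal F_{t_{j-1}}$-measurable, and
$E(\Lambda_{j+1}-1)^i\le C\bar p\,E\Lambda_j^i$ for $i=1,2$. By induction
$E\Lambda_j^2\le4$, and so $E(\Lambda_j-1)^i\le C\bar p$. Using
$\Lambda_j(1-e_j)-1=\Lambda_j-\Lambda_{j+1}$ and summing by parts,
\begin{align*}
\hQ(u,v)-\Qo={}&\sum_{j=1}^n\Lambda_j\zeta_j+\sum_{j=1}^n(\Lambda_j-1)U_j\\
&+\sum_{j=2}^n(\Lambda_j-1)(\Delta_jQ-\Delta_{j-1}Q)-(\Lambda_{n+1}-1)\Delta_nQ .
\end{align*}
Split each of the first two sums into its compensator and a martingale. By
Lemma \ref{one} the first sum satisfies the stated bound, and the second is at
most $C\sqrt{h\bar p}$ in mean absolute value. By {\bf A2} the second line is
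at most $C(h^H\bar p+\sqrt{h\bar p})$ in mean absolute value. With (\ref{bdom})
and (\ref{eps}), this proves the bound when $K=0$.

It remains to compare the estimators computed from $X$ and from $D+J$. Call $j$
marked if a coordinate of $\Delta_j(D+J)$ exceeds $u$ in absolute value. Given
the past, this has probability at most $Ch^{1-\alpha_2/2}$. Fix an integer
$m_0$ with $m_0(1-\alpha_2/2)>1$. Let $\Omega_n$ be the event that $N\le L$ and
that no $m_0$ consecutive indices are marked; it holds w.h.p. If $j$ is
unmarked and $\Delta_jK=0$, then $e_j=0$ and $\Lambda_{j+1}=1$ in both
estimators. On $\Omega_n$ such an index occurs in every block of $CL$
consecutive indices. Hence all the weights are at most $CL$, and each jump of
$K$ changes at most $CL$ summands. The two estimators therefore differ by at
most $CL^3u\bar v\le Ch^{1/2+\ep}$.
\end{proof}

\section{Main results}

Let $\cZ=\{2^iu:\ i=0,1,\dots\}$, and let $v_*$ be the smallest element of
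$\cZ$ with $v_*\ge h^{\beta/2}$. Then
$v_*\le u\vee2h^{\beta/2}\le\bar v$, and by (\ref{rel})
\begin{equation}\label{vstar}
h^\tau\le b(v_*)\le CL^3h^\tau,\qquad h^{1+H}v_*^{-\alpha_2}\le h^\tau .
\end{equation}

\begin{Theorem}[optimal speed]\label{minimax}
Let $0<\alpha_1\le\alpha_2<2$ and $H\in[0,1/2]$, and let $\tau$ be as in
(\ref{tau}).
\begin{enumerate}
\item[(i)] $\hQ(u,v_*)-Q=O_P(\sqrt h+h^\tau L^3)$, uniformly over $\cS$.
\item[(ii)] There is $\theta_0>0$ such that, with the infimum taken over all
estimators,
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{X\in\cS}
P\big(|T_n-Q|>\theta_0(\sqrt h+h^\tau L^{-2})\big)\ge\tfrac13 .
$$
This remains true on the subclass where each $X^{(q)}$ is a standard Brownian
motion plus an independent symmetric pure jump L\'evy process with L\'evy
density $\frac{\alpha_q}2|x|^{-1-\alpha_q}1_{\{|x|\le1\}}$.
\item[(iii)] If $\alpha_1>1$ and $\alpha_2>(1+2H)\alpha_1$, then (i) and (ii)
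hold without the powers of $L$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) follows from Proposition \ref{prop} and (\ref{vstar}). In case (iii)
we have $\beta<1$, so $v_*\le2h^{\beta/2}$ and $b(v_*)\le Ch^\tau$.

For the term $\sqrt h$ in (ii), compare Brownian motions with constant
correlations $0$ and $\sqrt h/2$, and add the same independent jumps to both.
The Kullback--Leibler divergence between the samples is at most $1/8+o(1)$, so
their total variation distance is at most $1/4+o(1)$. This proves (ii) when
$\tau\ge1/2$. From now on $\tau<1/2$.

We construct two models. In Steps 1--3 time is measured in units of $h$ and
space in units of $\sqrt h$, so that the sampling intervals have length one.

\smallskip
\emph{Step 1: parameters.} Let $\theta\in\,]0,1[$ be a small constant, chosen
last; the constants $C$ do not depend on it. Put
$$
p=\theta h^{1-\alpha_2\beta/2},\qquad r=h^{(\alpha_2\beta-\alpha_1)/2}\le1,\qquad
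V=\begin{cases}h^{(\beta-1)/2},&\beta<1,\\ L^{-1},&\beta=1,\end{cases}
$$
$$
(\eta,w)=\begin{cases}(r,\ \theta L^{-1}),&\alpha_1\le1,\\
\big(1,\ \theta(r^{1/\alpha_1}\wedge L^{-1})\big),&\alpha_1>1,\end{cases}
\qquad\lambda=p\eta,\qquad\delta=\eta wV .
$$
Substitution gives $pV^2\le1$, $np\to\infty$, and
\begin{equation}\label{par}
\lambda w^{\alpha_1}\le\theta h^{1-\alpha_1/2},\qquad
pV^{\alpha_2}\le\theta h^{1-\alpha_2/2},\qquad
\theta^2h^\tau L^{-2}\le p\delta\le\theta^2h^\tau .
\end{equation}
If $\beta<1$, the equality in (\ref{rel}) also gives $\delta\le\theta h^H$. In
case (iii) we have $\alpha_2\beta>\alpha_1$, so $r^{1/\alpha_1}\le L^{-1}$ and
$p\delta=\theta^2h^\tau$.

\smallskip
\emph{Step 2: two co-jump measures with the same margins.} Let $\chi$ be
smooth, even, compactly supported and equal to one on $[-1,1]$. Set
$$
F(y_1,y_2)=\begin{cases}
\chi(y_1)\,e^{-y_2^2/2}\,(e^{-\eta y_1y_2}-1)/\eta,&\beta<1,\\
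-y_1y_2\,\chi(y_1)\chi(y_2),&\beta=1.\end{cases}
$$
These functions are bounded in the Schwartz space uniformly in
$\eta\in\,]0,1]$, and they are real with $F(-y)=F(y)$. Hence
$F(y)=\int e^{iy\cdot x}m(x)dx$ with $m$ real and even. For any fixed integer
$d\ge2$,
$$|m(x)|\le M(x):=C_d(1+x_1^2)^{-d}(1+x_2^2)^{-d}.$$
We take $d$ so large that $\beta(2d-1)>2$. Since $F$ vanishes on both axes,
both margins of $m$ vanish. Let $\nu_0$ and $\nu_1$ be the images of
$\lambda(M+m)dx$ and $\lambda M\,dx$ under $x\mapsto(wx_1,Vx_2)$. They are
finite symmetric measures with the same margins, and
\begin{equation}\label{diff}
\int(e^{i\xi\cdot x}-1)(\nu_0-\nu_1)(dx)=\lambda F(y),\qquad y=(w\xi_1,V\xi_2).
\end{equation}

\smallskip
\emph{Step 3: the models.} Model $i\in\{0,1\}$ has a compound Poisson part with
L\'evy measure $\nu_i$, and diffusion part
$\big(W^{(1)},\int\rho\,dW^{(1)}+\int\sqrt{1-\rho^2}\,dW^{(3)}\big)$. All the
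driving processes are independent and generate the filtration. In Model 0,
$\rho=0$.

If $\beta=1$, Model 1 has the constant correlation $\rho=p\delta$. For
$|\xi|\le L$ the right side of (\ref{diff}) is $-p\delta\xi_1\xi_2$. So the
characteristic functions of an increment in the two models agree there.

If $\beta<1$, we add to the second coordinate, in both models, a compound
Poisson process $\Pi$ with rate $2p$ and $\mathcal N(0,V^2)$ jumps. Let $N_j$
be the number of its jumps in the first half of the $j$-th interval, a Poisson
variable with mean $p$. Fix a smooth $\psi\ge0$ with support in $]1/2,1[$ and
integral one, and an integer $\bar N$ with $\bar N(1-\alpha_2/2)\ge4$. In Model
1 let
$$\rho_{j-1+s}=\delta\,(N_j\wedge\bar N)\,\psi(s),\qquad0\le s\le1 .$$
This process is adapted and continuous, and $|\rho|\le C\theta\le1/2$. The
increments of the model are i.i.d. Conditioning on the jumps of $\Pi$, we see
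that the diffusion increment plus the jumps of $\Pi$ in the first half of the
interval has characteristic function
$$e^{-|\xi|^2/2}\,E\exp\big(-N_1y_2^2/2-(N_1\wedge\bar N)\,\eta y_1y_2\big).$$
Let $|\xi|\le L$, so that $|y_1|\le1$. With or without the cap $\bar N$, the
variable under the expectation is at most $e^{N_1/2}$, and
$E[e^{N_1/2}1_{\{N_1>\bar N\}}]\le Cp^{\bar N}\le Cn^{-4}$. Thus, up to an
error $Cn^{-4}e^{-|\xi|^2/2}$, the last display equals
$$
\exp\Big(-\tfrac12|\xi|^2+p\big(e^{-y_2^2/2-\eta y_1y_2}-1\big)\Big)
=\exp\Big(-\tfrac12|\xi|^2+p\big(e^{-y_2^2/2}-1\big)+\lambda F(y)\Big).
$$
The bursts of correlation therefore supply exactly the difference (\ref{diff}).
The characteristic functions of a full increment in the two models differ by at
most $Cn^{-4}e^{-|\xi|^2/2}$ on $|\xi|\le L$.

In both cases the characteristic functions are bounded by $e^{-|\xi|^2/4}$,
and the second moments are bounded because $pV^2\le1$. By Lemma \ref{tv}, the
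total variation distance between the two samples is at most $CL^2/n$.

\smallskip
\emph{Step 4: the models belong to the class.} We return to the original units.
If $\beta<1$,
$$|\rho_t-\rho_s|\le C\delta\,(1\wedge|t-s|/h)\le C\theta|t-s|^H .$$
So {\bf A1} and {\bf A2} hold for small $\theta$. The two models have the same
marginal L\'evy densities. In the rescaled units these are at most
$C\lambda w^{\alpha_1}|x|^{-1-\alpha_1}$ and
$CpV^{\alpha_2}|x|^{-1-\alpha_2}$. By (\ref{par}), in the original units they
are at most $C\theta|x|^{-1-\alpha_q}$.

Replace by zero every coordinate of a jump that exceeds one in absolute value.
This alters the path with probability at most $Cnh^{\beta(2d-1)/2}\to0$, and
keeps the margins of the two models equal. Now {\bf A4} holds. For small
$\theta$ we may further add to both models the same independent jumps on the
two axes, so that the marginal L\'evy densities become those stated in (ii).
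This does not increase the total variation distance. Given the jumps, each
diffusion coordinate is a standard Brownian motion, so both models lie in the
subclass of (ii).

In Model 0, $Q=0$. In Model 1, $Q$ equals $p\delta$ or
$\delta n^{-1}\sum_j(N_j\wedge\bar N)$, so $Q/(p\delta)\to1$ in probability.
Hence, for any estimator, the probabilities of $\{|T_n-Q|>p\delta/4\}$ in the
two models add up to at least $1-o(1)$. With Step 1 this proves (ii) and (iii).
\end{proof}

The two models depend on $n$. The obstruction is also present for a fixed
process, which is the setting of a central limit theorem.

\begin{Corollary}\label{fixed}
Let $\tau<1/2$. For every sequence of estimators $T_n$ there is one process
$X\in\cS$, with continuous coefficients, such that
$\limsup_nP(|T_n-Q|>h^\tau L^{-4}/4)\ge1/2$.
\end{Corollary}

\begin{proof}
The construction remains valid with $\theta=1/L$. Carry it out independently,
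without the last addition of jumps on the axes, for $n_l=2^{2^l}$, $l\ge l_0$.
For a sequence $\omega=(\omega_l)$ of zeros and ones, form $X^\omega$ by adding
up over $l$ the jump parts, and also the correlations, of Model $\omega_l$ at
level $n_l$. The sum of the values of $\theta$ is small for large $l_0$. So
$X^\omega\in\cS$, and its correlation is continuous and bounded by $1/4$.

Fix $l$ and the other entries of $\omega$, and condition on the compound
Poisson processes of all other levels. Their jumps and their contribution to
$Q$ are then known and can be subtracted. The increments at step $1/n_l$ become
independent. Before the removal of large jumps, their characteristic functions
are those of Step 3 multiplied by $e^{-\bar\rho_j\xi_1\xi_2}$, where
$|\bar\rho_j|\le1/4$ does not depend on $\omega_l$. Lemma \ref{tv} still
applies. Hence the error probabilities at $n_l$ for $\omega_l=0$ and
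$\omega_l=1$ add up to at least $1-o(1)$, uniformly in the other entries.
Average over independent fair $\omega_l$ and apply the reverse Fatou lemma.
\end{proof}

\begin{Remark}[co-jumps]
If $K=0$, integration by parts gives
$E\big|\sum_j\Delta_jX^{(1)}\Delta_jX^{(2)}-[X^{(1)},X^{(2)}]_1\big|\le C\sqrt h$.
Since $[X^{(1)},X^{(2)}]_1=Q+\sum_{t\le1}\Delta X^{(1)}_t\Delta X^{(2)}_t$, on
this subclass the upper bounds of Theorem \ref{minimax} also hold for the sum
of the co-jumps. So do the lower bounds when $\tau<1/2$.
\end{Remark}

We next choose the thresholds from the data, given $H$. The choice $H=0$ is
always admissible. For integers $0\le k\le\log_2n$ let
$$
z_{q,k}=\min\big\{z\in\cZ:\ \#\{j:|\Delta_jX^{(q)}|>z/4\}\le2^{-k}n\big\},
\qquad\hQ_k=\hQ(z_{1,k},z_{2,k}).
$$
Let $\mathcal I_k$ be the closed interval with centre $\hQ_k$ and half-width
$2^{-k}h^HL^2$. Let $\hat k$ be the largest $k$ such that
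$\mathcal I_0\cap\dots\cap\mathcal I_k\ne\emptyset$, and put
$\hQ^{\,\rm ad}=\hQ_{\hat k}$. This estimator treats the two assets
symmetrically and uses neither $A$ nor the indices.

\begin{Theorem}[adaptation to the indices and central limit theorem]\label{adapt}
For all $0<\alpha_1\le\alpha_2<2$, uniformly over $\cS(\alpha_1,\alpha_2,H)$,
\begin{equation}\label{oracle}
\hQ^{\,\rm ad}-\Qo=O_P(h^\tau L^5)+o_P(\sqrt h).
\end{equation}
In particular $\hQ^{\,\rm ad}-Q=O_P(\sqrt h+h^\tau L^5)$. Suppose further that
$\alpha_1<1$ and $\alpha_1\alpha_2<1+2H$, that $\sigma$ is c\`adl\`ag, and that
$\mathcal V=\int_0^1(c^{11}_tc^{22}_t+(c^{12}_t)^2)dt>0$ a.s. With $Y_j$
computed at the thresholds $(u,u)$,
$$
\widehat{\mathcal V}:=\frac n2\sum_{j=2}^n(Y_j-Y_{j-1})^2
\stackrel{P}{\longrightarrow}\mathcal V,\qquad
\frac{\hQ^{\,\rm ad}-Q}{\sqrt{h\widehat{\mathcal V}}}
\stackrel{d}{\longrightarrow}\mathcal N(0,1).
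$$
\end{Theorem}

\begin{proof}
Let $r_n=L^3h^\tau+h^{1/2+\ep}$. Let $k_*$ be the largest $k\ge0$ with
$2^{-k}h^H\ge r_n$, and $k_*=0$ if there is none. Then $k_*\le\log_2n$,
$2^{-k_*}h^H\le2r_n$ and $2^{-k_*}n\ge L^2$. We first show that w.h.p., for all
$k\le k_*$,
\begin{equation}\label{thr}
z_{1,k}=u,\qquad z_{2,k}\le v_*,\qquad p(z_{2,k})\le C2^{-k}.
\end{equation}
This is trivial for $k=0$, so let $k_*\ge1$. By Lemma \ref{basic},
(\ref{gauss}), (\ref{rel}) and (\ref{vstar}), the expected number of $j$ with
$|\Delta_jX^{(1)}|>u/4$ or $|\Delta_jX^{(2)}|>v_*/4$ is at most
$Cnh^{\tau-H}+A=o(2^{-k_*}n)$. Markov's inequality gives the first two claims.

For the third, $B_z=\#\{j:|\Delta_jJ^{(2)}|>z/2\}$ is binomial with mean
$np(z)$. By Chebyshev's inequality $P(np(z)>2B_z+L^2)\le4L^{-2}$, and $\cZ$ has
at most $CL$ points below $\bar v$. Also w.h.p.\ $N\le L$ and
$\max_j|\Delta_jD^{(2)}|\le u/4$, in which case
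$B_z\le\#\{j:|\Delta_jX^{(2)}|>z/4\}+L$. Thus w.h.p.\
$np(z_{2,k})\le2^{1-k}n+2L+L^2$ for all $k\le k_*$, and (\ref{thr}) follows.

By Proposition \ref{prop}, Markov's inequality and a union bound, w.h.p.
\begin{equation}\label{grid}
|\hQ(u,v)-\Qo|\le L^{3/2}\big(b(v)+h^Hp(v)+h^{1/2+\ep}\big)
\quad\text{for all }v\in\cZ\cap[u,\bar v].
\end{equation}
Since $b$ is increasing, (\ref{vstar}), (\ref{thr}) and (\ref{grid}) give
$$|\hQ_k-\Qo|\le L^2\,(r_n\vee2^{-k}h^H),\qquad k\le k_*.$$
If $k_*\ge1$, the intervals $\mathcal I_0,\dots,\mathcal I_{k_*}$ therefore all
contain $\Qo$. So in every case $\hat k\ge k_*$, and $\mathcal I_{\hat k}$
meets $\mathcal I_{k_*}$. Hence w.h.p.
$$|\hQ^{\,\rm ad}-\Qo|\le2L^22^{-k_*}h^H+|\hQ_{k_*}-\Qo|\le6L^2r_n,$$
which proves (\ref{oracle}).

Under the further assumptions $\tau>1/2$, so
$\sqrt n(\hQ^{\,\rm ad}-\Qo)\to0$ in probability. By (\ref{Y}), treating
separately the at most $N$ intervals where $K$ jumps,
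$$n\sum_j(Y_j-\Delta_jD^{(1)}\Delta_jD^{(2)})^2=O_P(h^{2\ep}+nu^4)=o_P(1).$$
Both limits now follow from Theorem \ref{cont}.
\end{proof}

\begin{Remark}[adaptation to $H$]
Suppose instead that the indices are known and $H$ is not. Apply the same
intersection rule to the intervals with centre $\hQ(u,v)$ and half-width
$L^2(b(v)+h^{1/2+\ep})$, letting $v$ decrease through $\cZ\cap[u,\bar v]$. For
$v\ge v_*$ we have $h^Hp(v)\le Ch^\tau\le Cb(v)$, so by (\ref{grid}) all these
intervals contain $\Qo$ w.h.p. The resulting estimator again satisfies
(\ref{oracle}), for every $H$.
\end{Remark}

Thus either the indices or the regularity may be unknown. We finally show that
they cannot both be unknown without a polynomial loss.

\begin{Theorem}[no joint adaptation]\label{noadapt}
Let $1<\alpha_2<2$ and $0<\alpha_0<1/\alpha_2<\alpha_1<1$. The speed $\sqrt h$
is attainable on each of the classes $\cS'=\cS(\alpha_1,\alpha_2,1/2)$ and
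$\cS''=\cS(\alpha_0,\alpha_2,0)$. On their union the minimax exponent is
$$\tau_0=\frac12-\frac{\alpha_1\alpha_2-1}{2(1+\alpha_2)}<\frac12 .$$
That is, the speed $h^{\tau_0}L^3$ is attainable and, for every $\gamma>0$,
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{X\in\cS'\cup\cS''}
P\big(|T_n-Q|>h^{\tau_0+\gamma}\big)\ge\tfrac12 .
$$
For the lower bound it is enough to use L\'evy processes in $\cS'$, and
processes in $\cS''$ whose first coordinate never jumps.
\end{Theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{minimax}, since
$\cS'\cup\cS''\subset\cS(\alpha_1,\alpha_2,0)$ and
$\tau_0=\tau(\alpha_1,\alpha_2,0)$.

For the lower bound, repeat Steps 1--3 of that proof for
$(\alpha_1,\alpha_2,0)$, where $\beta<1$, with the smaller value
$w=h^{\gamma/2}$. Take $d$ so large that also $\gamma(d-1)\ge2$. The samples of
Models 0 and 1 are still at total variation distance $o(1)$, and now
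$p\delta=\theta h^{\tau_0+\gamma/2}$. We replace the co-jumps of Model 1 by
bursts of volatility.

The density proportional to $(1+x^2)^{-d}$ is that of $\sqrt S\,Z$, where $Z$
is standard normal and $1/S$ is an independent chi-square variable with $2d-1$
degrees of freedom. In particular $ES^{d-1}<\infty$. A jump drawn from $\nu_1$
thus has the form $(w\sqrt S\,Z,\,VZ')$ with $S,Z,Z'$ independent.

Define Model 2 by deleting the $\nu_1$-jumps from Model 1 and making two
additions. First, give the second coordinate jumps $VZ'$ at rate
$2\nu_1(\R^2)$, each carrying an independent mark $S$. Let $\Sigma_j$ be the
sum of $w^2S$ over these jumps in the first half of the $j$-th interval.
Second, add to the first coordinate an integral with respect to a new Brownian
motion, with spot variance $(\Sigma_j\wedge\theta)\psi(s)$ at time $j-1+s$. The
value of $Q$ is the same as in Model 1. Since
$E\Sigma_j^{d-1}\le Cw^{2(d-1)}\le Cn^{-2}$, with probability tending to one
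the cap $\theta$ is never reached.

Without the cap, the new Brownian integral and the new jumps in the first half
of an interval together have exactly the law of the sum of the $\nu_1$-jumps
over a whole interval. The new jumps in the second half contribute an
independent term. It has the law of an increment of a compound Poisson process
$\Pi'$ in the second coordinate, whose L\'evy measure is the second margin of
$\nu_1$. So the sample of Model 2 is at total variation distance $o(1)$ from
that of Model 1 plus $\Pi'$, and hence from that of Model 0 plus $\Pi'$.

Remove the large jumps as in Step 4. For small $\theta$, the bounds of that step
show that Model 0 plus $\Pi'$ is a L\'evy process in $\cS'$, with $Q=0$. Model
2 lies in $\cS''$, has a continuous first coordinate, and satisfies
$Q/(p\delta)\to1$ in probability. As $p\delta/4>h^{\tau_0+\gamma}$ for large
$n$, the claim follows.
\end{proof}

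\section{Appendix}

\begin{Lemma}\label{tv}
Let two laws on $\R^2$ have second moments at most $C$, and characteristic
functions that are bounded by $e^{-|\xi|^2/4}$ and differ by at most $Cn^{-4}$
on $|\xi|\le L$. Then their total variation distance is $O(L^2n^{-2})$.
\end{Lemma}

\begin{proof}
By Fourier inversion the densities differ by
$O(L^2n^{-4}+e^{-L^2/4})=O(L^2n^{-4})$. Integrate this bound over
$\{|x|\le n\}$, and use Chebyshev's inequality on the complement.
\end{proof}

The following result for continuous processes is classical; see \cite{BNS} and
\cite[Theorem 5.4.2 and Section 8.4]{JP}.

\begin{Theorem}\label{cont}
Let $D$ satisfy {\bf A1} with $\sigma$ c\`adl\`ag, and let $\mathcal V$ be as
in Theorem \ref{adapt}. Then $\sqrt n(\Qo-Q)$ converges stably in law to
$\sqrt{\mathcal V}\,Z$, with $Z$ standard normal and independent of
$\mathcal F_1$, and
$$
\frac n2\sum_{j=2}^n\big(\Delta_jD^{(1)}\Delta_jD^{(2)}
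-\Delta_{j-1}D^{(1)}\Delta_{j-1}D^{(2)}\big)^2
\stackrel{P}{\longrightarrow}\mathcal V .
$$
\end{Theorem}

\begin{thebibliography}{99}
\bibitem{BNS} O.E. Barndorff-Nielsen and N. Shephard (2004). Econometric
analysis of realized covariation: high frequency based covariance, regression,
and correlation in financial economics. \emph{Econometrica} 72, 885--925.

\bibitem{BFH} B.C. Boniece, J.E. Figueroa-L\'opez and Y. Han (2022). Efficient
integrated volatility estimation in the presence of infinite variation jumps
via debiased truncated realized variations. arXiv:2209.10128.

\bibitem{GM} F. Gobbi and C. Mancini (2007). Diffusion covariation and co-jumps
in bidimensional asset price processes with stochastic volatility and infinite
activity L\'evy jumps. arXiv:0705.1268.

\bibitem{GN} A. Goldenshluger and A. Nemirovski (1997). On spatially adaptive
estimation of nonparametric regression. \emph{Math. Methods Statist.} 6,
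135--170.

\bibitem{IY} H. Inatsugu and N. Yoshida (2021). Global jump filters and
realized volatility. arXiv:2102.05307.

\bibitem{JP} J. Jacod and P. Protter (2012). \emph{Discretization of
Processes}. Springer.

\bibitem{JR} J. Jacod and M. Rei{\ss} (2014). A remark on the rates of
convergence for integrated volatility estimation in the presence of jumps.
\emph{Ann. Statist.} 42, 1131--1144.

\bibitem{JT} J. Jacod and V. Todorov (2014). Efficient estimation of integrated
volatility in presence of infinite variation jumps. \emph{Ann. Statist.} 42,
1029--1069.

\bibitem{Le} O.V. Lepskii (1991). On a problem of adaptive estimation in
Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem{Liu} Y. Liu (2026). Volatility of volatility and leverage under
infinite-variation jumps: a square-root law. arXiv:2612.00542.

\bibitem{M09} C. Mancini (2009). Non-parametric threshold estimation for models
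with stochastic diffusion coefficient and jumps. \emph{Scand. J. Statist.} 36,
270--296.

\bibitem{M17} C. Mancini (2017). Truncated realized covariance when prices have
infinite variation jumps. \emph{Stochastic Process. Appl.} 127, 1998--2035.

\bibitem{MG} C. Mancini and F. Gobbi (2012). Identifying the Brownian
covariation from the co-jumps given discrete observations. \emph{Econometric
Theory} 28, 249--273.

\bibitem{P} K. Papagiannouli (2020). Minimax rates for the covariance
estimation of multi-dimensional L\'evy processes with high-frequency data.
\emph{Electron. J. Stat.} 14, 3525--3562.
\end{thebibliography}

\end{document}
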